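# The Critical Order of Over-smoothing Measures under Layer-Dependent Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative energies $\mathcal E_m$ of Guan and Shi all decrease under a fixed reversible random walk. We determine how much of this survives when the edge weights change from layer to layer. Suppose that the layers share a node measure and that their Dirichlet forms lie between $1/K$ and $1$ times a reference form. Then $\mathcal E_m$ stays below a graph-independent multiple of its initial value if and only if
$$m<m_K=\frac{4\sqrt K}{(1+\sqrt K)^2}.$$
Dirichlet energy and all higher-order energies therefore fail this test for every $K>1$. For every order we find, up to constants, the worst-case decay in depth and the optimal prefactor in the spectral-gap bound. When each edge weight is bounded separately, we locate the critical order within a factor of two. Polynomial growth of Dirichlet energy occurs even on a cycle with nearly uniform weights.

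## 1 Introduction

Graph Neural Networks (GNNs) average node features over neighborhoods. Repeated averaging drives the features together, an effect known as *over-smoothing*. For a fixed aggregation operator, its speed is governed by the spectrum of the graph Laplacian (Oono and Suzuki, 2020; Cai and Wang, 2020).

Attention (Veličković et al., 2018) changes the operator at every layer. Wu et al. (2023) prove that over-smoothing remains exponential under suitable assumptions. Hou and Tang (2026) and Ed-dib and Aboussalah (2026) obtain collapse from lower bounds on the attention coefficients. These results do not describe, uniformly in the graph, how rough the features can become before they collapse.

In continuous time, such a network corresponds to a parabolic equation with time-dependent coefficients, and the closest earlier work comes from that field. Disser et al. (2017) prove maximal $L^r$-regularity for $r$ near $2$, which gives some small positive order of smoothness. Fackler (2017), Bechtel et al. (2024) and Niebel (2026) give counterexamples to maximal regularity. Dong and Li (2026) study how integrability exponents depend on ellipticity in one dimension. To our knowledge, the exact order of smoothness that is preserved has not been identified, on graphs or for abstract forms.

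Responding to a question of Rusch et al. (2023), Guan and Shi (2025) propose the energies $\mathcal E_m$ of $m$-th order derivatives as measures of over-smoothing. They prove that these are equivalent on each graph, and they model attention by reversible operators $P^l$. Their decay estimate, Theorem 4.1 of that paper, treats the powers of a single operator. We ask: *for which orders does it extend to operators that change with the layer, and at what cost?*

Our contributions are as follows. We prove a monotonicity formula for a regularized Dirichlet energy and deduce upper bounds for every real order $m\ge0$. We construct weighted graphs that attain all these bounds up to constants, including a logarithm at the critical order. We then treat attention that is bounded edge by edge, and give an explicit example on the cycle.

## 2 Preliminaries and Notation

Let $G=(V,E,\omega,\mu)$ be a connected weighted graph on $n$ nodes with $\sum_j\omega_{ij}\le\mu_i$. For $f,g:V\to\mathbb R^d$ put
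$$Lf(i)=-\Delta_\mu f(i)=\frac1{\mu_i}\sum_j\omega_{ij}\big(f(i)-f(j)\big),\qquad \langle f,g\rangle=\frac1n\sum_i\mu_i\,f(i)\cdot g(i).$$
The smallest and largest nonzero eigenvalues of $L$ are $\lambda_1$ and $\lambda_N\le2$. The energies of Guan and Shi, extended to real orders, are
$$\mathcal E_m(f)=\langle f,L^mf\rangle\quad(m>0),\qquad \mathcal E_0(f)=\|f-\bar f\|^2,$$
where $\bar f$ is the $\mu$-mean. Dirichlet energy is $\mathcal E_1$.

Layer $l$ has symmetric weights $\omega^l$ with $\sum_j\omega^l_{ij}\le\mu_i$, for the same $\mu$. Its operator $L_l$ is defined like $L$.

**Definition 2.1.** Let $K>1$.

- The layers have **contrast** $K$ if $K^{-1}L\le L_l\le L$ as quadratic forms, for all $l$.
- They have **edgewise contrast** $K$ if $K^{-1}\omega_{ij}\le\omega^l_{ij}\le\omega_{ij}$ for all $i,j,l$. This implies contrast $K$.

We consider discrete aggregation and heat diffusion with activations:
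$$X^l=(I-L_l)X^{l-1}W^l,\tag{Agg}$$
$$X^l=\phi_l\big(e^{-L_l}X^{l-1}\big).\tag{Heat}$$
Here $\|W^l\|\le1$, and $\phi_l$ applies one $1$-Lipschitz map at every node. The weights may depend on the features in any way. When its diagonal is positive, $I-L_l$ is softmax attention with the symmetric scores $e_{ij}=\log\omega^l_{ij}$ and $e_{ii}=\log(\mu_i-\sum_j\omega^l_{ij})$.

In (Agg) we assume $\lambda_N\le2-\eta$ for a fixed $\eta\in(0,1]$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$, $\eta$ and the orders involved.

**Definition 2.2.** The order $m$ is **stable** for a class of layers if $\mathcal E_m(X^k)\le C\,\mathcal E_m(X^0)$ for all graphs, all layers in the class, all depths $k$ and all inputs.

Finally, set
$$\theta=\theta_K=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2,\qquad m_K=1-\theta,\qquad \Phi_m(t)=1+\int_1^t u^{m-m_K-1}\,du .$$
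All proofs are given in the Appendix.

## 3 Theoretical analysis of a regularized measure

Our tool is the Moreau–Yosida regularization of Dirichlet energy,
$$Y_r(f)=\langle f,L(I+rL)^{-1}f\rangle=\min_v\big\{\mathcal E_1(v)+r^{-1}\|f-v\|^2\big\},\qquad r>0.$$
Its square root is a seminorm that vanishes exactly on constants, so it is a node similarity measure in the sense of Rusch et al. (2023). The scale $r$ should be proportional to the depth that remains.

**Theorem 3.1 (Monotonicity).** *Assume contrast $K$, and let $b=(1+K^{-1/2})^2/2$. If $\partial_tf_t=-L_lf_t$, then for every $T$ the quantity*
$$(T-t)^\theta\,Y_{b(T-t)}(f_t)$$
*is nonincreasing for $t<T$. Moreover, in both (Agg) and (Heat),*
$$r^\theta\,Y_r(X^k)\le C\,(r+k)^\theta\,Y_{r+k}(X^0)\qquad(r\ge1,\ k\ge1).\tag{1}$$

## 4 Theoretical analysis of over-smoothing

### 4.1 Decay rates

Let $\varrho=1-(2-\lambda_N)\lambda_1/K$ in (Agg), and $\varrho=e^{-2\lambda_1/K}$ in (Heat). At $K=1$ these are the rates of Guan and Shi.

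**Theorem 4.1.** *Assume contrast $K$. In both models, for $m\ge0$, $0\le s\le\min(m,1)$ and $k\ge1$,*
$$\mathcal E_m(X^k)\le C\,\Phi_m(k)\,k^{s-m}\,\mathcal E_s(X^0),\tag{2}$$
$$\mathcal E_m(X^k)\le C\,\Phi_m(2/\lambda_1)\,\varrho^k\,\mathcal E_m(X^0).\tag{3}$$

For linear layers with $L_l=L$, both bounds hold without $\Phi_m$. For changing layers, passing through $\mathcal E_0$ by the equivalence of the measures gives (3) with the prefactor $(\lambda_N/\lambda_1)^m$. Theorem 4.1 lowers the power of $1/\lambda_1$, and the next result shows that it cannot be lowered further.

### 4.2 Sharpness

**Theorem 4.2.** *Let $K>1$, $m,s\ge0$ and $k\ge1$. In either model, with $W^l$ and $\phi_l$ the identity, there are a graph with $\mu\equiv1$, $\lambda_N\le1$ and $\lambda_1\asymp1/k$, layers of contrast $K$, and a nonconstant scalar input such that*
$$\mathcal E_m(X^k)\ge c\,\Phi_m(k)\,k^{s-m}\,\mathcal E_s(X^0).$$
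*Consequently, the order $m$ is stable under contrast $K$ if and only if $m<m_K$.*

For large $k$ and small $\lambda_1$, the two theorems give the following orders of magnitude.

| Order | Worst case of $\mathcal E_m(X^k)/\mathcal E_0(X^0)$ | Optimal prefactor in (3) |
|---|---|---|
| $m<m_K$ | $k^{-m}$ | $1$ |
| $m=m_K$ | $k^{-m_K}\log k$ | $\log(1/\lambda_1)$ |
| $m>m_K$ | $k^{-m_K}$ | $\lambda_1^{-(m-m_K)}$ |

A fixed operator distinguishes the orders through their rates $k^{-m}$. With changing layers, all orders above $m_K$ share one worst-case rate. Taking $m=s=1$ shows that the largest possible growth of Dirichlet energy over $k$ layers is $\asymp k^\theta$. For $K=9$ this is $k^{1/4}$. Measuring Dirichlet energy with each layer's own weights changes the ratio by at most a factor $K$.

The graphs in Theorem 4.2 are large and dense, and their scores are prescribed edge by edge. All our examples persist under ReLU, since adding a constant to the input makes every feature positive.

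### 4.3 Edgewise bounded attention

Let $m_K^{\rm edge}$ be the supremum of the orders that are stable in (Agg) under edgewise contrast $K$. This hypothesis is stronger, so Theorem 4.2 does not apply to it. Two further constructions show that it improves the threshold only by bounded factors.

**Theorem 4.3.** *For every $K>1$,*
$$\max\{\theta^2,\ \theta/4\}\le1-m_K^{\rm edge}\le\theta .$$
*In particular, $m_K\le m_K^{\rm edge}\le2m_K$ and $m_K^{\rm edge}<1$.*

## 5 Verification on the cycle

Dense graphs are not needed for Dirichlet energy to grow.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and $n=40^R$, where $R\ge2$ is an integer. Take the cycle $\mathbb Z_n$ with $\mu\equiv1$ and $\omega\equiv1/4$, and let $X^0(x)=\cos(2\pi x/n)$. There are $k\le n^2$ layers of edgewise contrast $\frac{1+\varepsilon}{1-\varepsilon}$ such that, in (Agg) with $W^l=1$,*
$$\mathcal E_1(X^k)\ge\tfrac13\,n^{\varepsilon^2/240}\,\mathcal E_1(X^0).$$

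Each of these layers satisfies the estimate of Guan and Shi for its own weights. The theorem shows that the estimates cannot be multiplied across layers, even up to a constant and for arbitrarily small $\varepsilon$.

## 6 Conclusion

The decay theory of Guan and Shi extends to layers of contrast $K$, with a graph-independent prefactor, exactly for the orders below $4\sqrt K/(1+\sqrt K)^2$. We have not determined the exact value of $m_K^{\rm edge}$. Our upper bounds require a common node measure, and they allow nonlinear activations only in (Heat). The lower bounds remain valid for any larger class of networks.

## A Proofs of theorems

We write
$$a=\frac1K,\quad \kappa=\sqrt a,\quad \alpha=\frac{1+a}2,\quad \tau=\frac{1-a}2,\quad b=\frac{(1+\kappa)^2}2,\quad \delta=\frac{(1-\kappa)^2}2.$$
These satisfy $b+\delta=2\alpha$, $b-\delta=2\kappa$, $b\delta=\tau^2$ and $\delta=\theta b$.

### A.1 Proof of Theorem 3.1

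Contrast $K$ means that $L_l=L^{1/2}(\alpha I+\tau T_l)L^{1/2}$ for a self-adjoint contraction $T_l$ on the functions of mean zero. Given $f$, put $g=L^{1/2}f$ and $w=T_lg$. Sums below run over an orthonormal eigenbasis of $L$ with eigenvalues $\lambda>0$. The coefficients of $g$ and $w$ in this basis satisfy
$$\sum|w_\lambda|^2\le\sum|g_\lambda|^2.\tag{4}$$

**(1) Heat diffusion.** Let $r=b(T-t)$ and $Y=Y_r(f_t)=\sum|g_\lambda|^2/(1+r\lambda)$. Since $g_\lambda'=-\lambda(\alpha g_\lambda+\tau w_\lambda)$,
$$Y'=\sum\Big[\frac{b\lambda|g_\lambda|^2}{(1+r\lambda)^2}-\frac{2\alpha\lambda|g_\lambda|^2}{1+r\lambda}-\frac{2\tau\lambda\,g_\lambda\cdot w_\lambda}{1+r\lambda}\Big].$$
Because $\tau^2=b\delta$, the last term is at most $\frac\delta r|w_\lambda|^2+\frac{br\lambda^2}{(1+r\lambda)^2}|g_\lambda|^2$ in absolute value. By (4),
$$Y'\le\sum|g_\lambda|^2\Big[\frac\delta r-\frac{(2\alpha-b)\lambda}{1+r\lambda}\Big]=\frac\delta r\,Y=\frac{\theta}{T-t}\,Y .$$
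This proves monotonicity.

Replacing $v$ by $\phi_l(v)$ in the minimum that defines $Y_r$ shows that $Y_r(\phi_l(f))\le Y_r(f)$. Take $T=r+k$, with $r$ as in (1), and apply the two facts alternately. Since $Y_{br}\asymp Y_r$, we obtain (1) for (Heat).

**(2) Aggregation.** Put
$$\beta=\lambda+\frac{\kappa}{1-\kappa}\lambda^2,\qquad F=\frac{(1-\alpha\lambda)^2}{1-\delta\beta},\qquad \tilde Y_r(f)=\sum\frac{|g_\lambda|^2}{1+r\beta}.$$
Then $\tilde Y_r\asymp Y_r$. For $\lambda\in[0,2]$ we have $\delta\beta\le1-a$ and $F=1-b\beta+O(\lambda^2)$. Expanding, with $\alpha^2-\tau^2=a$, gives
$$(1-\delta\beta)\big[\beta(1-F)-b\lambda^2\big]=\beta(2\alpha\lambda-a\lambda^2-\delta\beta)-b\lambda^2=\frac{\kappa^2(1+\kappa)}{2(1-\kappa)}\,\lambda^3(2-\lambda).$$
Hence, for $r\ge b$ and $\lambda\le2-\eta$,
$$F(1+r\beta)+br\lambda^2\le1+(r-b)\beta+C\lambda^2-cr\lambda^3\le(1+Cr^{-2})\big(1+(r-b)\beta\big).$$

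The coefficients of $L^{1/2}(I-L_l)f$ are $(1-\alpha\lambda)g_\lambda-\tau\lambda w_\lambda$. By Cauchy–Schwarz,
$$|(1-\alpha\lambda)g_\lambda-\tau\lambda w_\lambda|^2\le\big(F(1+r\beta)+br\lambda^2\big)\Big(\frac{1-\delta\beta}{1+r\beta}|g_\lambda|^2+\frac\delta r|w_\lambda|^2\Big).$$
Divide by $1+(r-b)\beta$ and sum. Using (4) and $\frac{1-\delta\beta}{1+r\beta}+\frac\delta r=\frac{1+\delta/r}{1+r\beta}$, we get
$$\tilde Y_{r-b}\big((I-L_l)f\big)\le(1+Cr^{-2})(1+\delta/r)\,\tilde Y_r(f).$$
Multiplication by $W^l$ does not increase $\tilde Y$. Apply this inequality at the scales $b(r+k),\dots,b(r+1)$. The first factors have a bounded product, and $\prod_{i=1}^k(1+\frac\theta{r+i})\le(\frac{r+k}r)^\theta$. This gives (1). ∎

### A.2 Proof of Theorem 4.1

The nonzero eigenvalues of $L_l$ lie in $[\lambda_1/K,\lambda_N]$, and $1$-Lipschitz maps do not increase variance. Hence $\mathcal E_0(X^l)\le\varrho\,\mathcal E_0(X^{l-1})$, which settles $m=0$.

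For $0\le s\le1$ we have $Y_r\le r^{s-1}\mathcal E_s$. Thus (1) gives
$$Y_r(X^k)\le C(k/r)^\theta k^{s-1}\mathcal E_s(X^0)\quad(1\le r\le k),\qquad Y_r(X^k)\le CY_r(X^0)\quad(r\ge k).$$
If $m\ge1$, then $\mathcal E_m\le CY_1$ and $\Phi_m(k)\asymp k^{m-m_K}$, so the first bound proves (2).

If $0<m<1$, the substitution $u=r\lambda$ shows that $\mathcal E_m\asymp\int_1^\infty r^{-m}Y_r\,dr$. The range $r\le k$ contributes at most
$$Ck^{s-1}\mathcal E_s(X^0)\int_1^kr^{-m}(k/r)^\theta\,dr=Ck^{s-m}\big(\Phi_m(k)-1\big)\mathcal E_s(X^0).$$
On the range $r\ge k$ we use
$$\int_k^\infty\frac{r^{-m}\lambda}{1+r\lambda}\,dr\le C\min(\lambda^m,k^{-m})\le C\lambda^sk^{s-m}.$$
This proves (2).

For (3), let $k_0=\lceil1/\lambda_1\rceil\le2/\lambda_1$, and note that $\varrho^{-k_0}\le C$. If $k\le k_0$, use (2) with $s=\min(m,1)$ and $\mathcal E_s\le\lambda_1^{s-m}\mathcal E_m$. If $k>k_0$, use the decay of $\mathcal E_0$ on the first $k-k_0$ layers and (2) with $s=0$ on the last $k_0$. Then apply $\mathcal E_0\le\lambda_1^{-m}\mathcal E_m$. ∎

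### A.3 Proof of Theorem 4.2

We first build matrices and then realize them on graphs. Prescribing a solution and solving for the coefficients is the strategy of Fackler (2017) and Mooney (2021). The linear algebra in Step 3 is familiar from inexact gradient methods (Uschmajew and Vandereycken, 2021).

**Lemma A.1.** *For either model and every $k\ge1$, there is a positive diagonal matrix $A$ of size $O(\log^2(2k))$, with trace at most $1/4$ and smallest eigenvalue $\asymp1/k$, that has the following property. There are symmetric matrices $aA\le A_l\le A$ and an orbit $x^l=(I-A_l)x^{l-1}$, respectively $x^l=e^{-A_l}x^{l-1}$, such that for all $m,s\ge0$,*
$$\langle x^0,A^sx^0\rangle\le Ck^{m_K-s},\qquad \langle x^k,A^mx^k\rangle\ge c\,k^{m_K-m}\Phi_m(k).$$

*Proof.* **Step 1: the profile.** Let
$$\psi(t)=(1+bt)e^{-\kappa t},\qquad H(t)=t^\theta(1+bt)e^{-2\kappa t},\qquad q=(\psi'-\psi)(\psi'-a\psi).$$
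Differentiation gives
$$q(t)=b^2(2\kappa bt^2-2\delta t-\theta)e^{-2\kappa t}=-b^2t^{1-\theta}H'(t).$$
Let $d\nu_0=\lambda^{\theta-1}(1-8\sqrt\lambda)\,d\lambda$ on $(0,1/64]$. Integration by parts yields, for $j\ge1$,
$$\int q(j\lambda)\,d\nu_0=-4b^2j^{-\theta-1/2}\int_0^{j/64}H(t)t^{-1/2}\,dt\le-cj^{-\theta-1/2}.\tag{5}$$

**Step 2: discretization.** Let $(p_-,p_+)=(1-\lambda,\,1-a\lambda)$ for (Agg), and $(p_-,p_+)=(e^{-\lambda},e^{-a\lambda})$ for (Heat). Put
$$q_j(\lambda)=\frac{1-a}{\lambda(p_+-p_-)}\prod_{\pm}\big(\psi((j-1)\lambda)-p_\pm\psi(j\lambda)\big).$$
Taylor's formula gives $|q_j(\lambda)-q(j\lambda)|\le C\lambda e^{-\kappa j\lambda}$ for $0<\lambda\le1$ and $j\ge1$.

For $i\ge6$, the interval $I_i=[2^{-i-1},2^{-i}]$ has $\nu_0$-mass $\asymp2^{-i\theta}$. By Carathéodory's theorem, we may replace $\nu_0|_{I_i}$ by a positive measure on $I_i$ with at most $i+1$ atoms and the same moments of orders $0,\dots,i$. Let $\nu_1$ be the sum of these pieces.

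On the complex disc of radius $2^{-i-1}$ about the midpoint of $I_i$, we have $|q(jz)|\le Ce^{-cj2^{-i}}$. By Cauchy's estimates, the Taylor polynomial of degree $i$ approximates $q(j\lambda)$ on $I_i$ within $C2^{-i}e^{-cj2^{-i}}$. It approximates $q_j$ within a bound of the same form. Therefore (5) gives
$$\int q_j\,d\nu_1\le-cj^{-\theta-1/2}+C\sum_i2^{-i(1+\theta)}e^{-cj2^{-i}}\le-cj^{-\theta-1/2}+Cj^{-\theta-1}.$$
This is negative for all $j>j_0$, where the integer $j_0$ depends only on $K$.

Let $J=j_0+k$. Since $q(0)<0$, we can choose $i_*\ge6$ with $2^{i_*}\asymp J$ such that
$$\tfrac43q(0)\le q_j(\lambda)\le\tfrac23q(0)\qquad(1\le j\le J,\ \lambda\le2^{-i_*}).$$
Replace all pieces with $i\ge i_*$ by one atom at $2^{-i_*}$ that carries twice their total mass. This does not increase the integral of $q_j$ for $j\le J$. The resulting measure $\nu$ thus satisfies
$$\int q_j\,d\nu\le0\qquad(j_0<j\le J).\tag{6}$$
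It has $O(i_*^2)$ atoms, whose locations sum to at most $\sum_{i\ge6}(i+1)2^{-i}=1/4$.

**Step 3: the matrices.** Let $A$ have these locations on its diagonal, and let $z_j$ have the coordinates $(\nu\{\lambda\}/\lambda)^{1/2}\psi(j\lambda)$. Put $B=\frac12(p_++p_-)(A)$ and $D=\frac12(p_+-p_-)(A)$. Inequality (6) says exactly that
$$|D^{-1/2}(z_{j-1}-Bz_j)|\le|D^{1/2}z_j|.$$
So a symmetric contraction $T$, namely a multiple of a reflection or of the identity, maps $D^{1/2}z_j$ to $D^{-1/2}(z_{j-1}-Bz_j)$. The matrix $Q_j=B+D^{1/2}TD^{1/2}$ satisfies
$$Q_jz_j=z_{j-1},\qquad p_-(A)\le Q_j\le p_+(A).$$
Set $x^l=z_{J-l}$. Let $A_l=I-Q_{J-l+1}$, respectively $A_l=-\log Q_{J-l+1}$. Then $aA\le A_l\le A$, in the second case because the logarithm is operator monotone.

Finally, $\langle z_j,A^mz_j\rangle=\int\lambda^{m-1}\psi(j\lambda)^2\,d\nu$. Hence
$$\langle x^0,A^sx^0\rangle\le C\sum_{i=6}^{i_*}2^{i(m_K-s)}e^{-cJ2^{-i}}\le Ck^{m_K-s},$$
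$$\langle x^k,A^mx^k\rangle\asymp\sum_{i=6}^{i_*}2^{i(m_K-m)}\asymp k^{m_K-m}\Phi_m(k).\qquad∎$$

**Lemma A.2.** *Let $0<A\le I$ and $aA\le A_l\le A$, $1\le l\le k$, be symmetric matrices, and let $x^l$ be an orbit of either kind. There is a sequence of connected graphs with $\mu\equiv1$ and $\lambda_N\le1$, carrying layers of contrast $K$ and scalar inputs, along which*
$$\lambda_1\to\lambda_{\min}(A),\qquad \mathcal E_m(X^l)\to\langle x^l,A^mx^l\rangle\quad(m\ge0,\ 0\le l\le k).$$
*The layers can be taken of edgewise contrast $K$ if $\operatorname{tr}A\le1$ and there are a random vector $v$ and random variables $\sigma_l\in[a,1]$ with*
$$A=\mathbb E[vv^\top],\qquad A_l=\mathbb E[\sigma_l\,vv^\top].\tag{7}$$

*Proof.* Let $\gamma$ be the standard Gaussian measure and $Z\sim\gamma$. For $0\le B\le I$, put $Q=I-B$ and
$$\mathcal L_Bf(z)=f(z)-\mathbb Ef\big(Qz+(I-Q^2)^{1/2}Z\big).$$
The Mehler operator $I-\mathcal L_B$ is a self-adjoint Markov operator on $L^2(\gamma)$. It acts as $Q^{\otimes r}$ on the $r$-th Wiener chaos, identified with the symmetric $r$-tensors (Janson, 1997, Chapter 4). In particular, $0\le\mathcal L_B\le I$, and $\mathcal L_Bf_x=f_{Bx}$ for the linear functions $f_x(z)=x\cdot z$.

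Take $\mathcal L=\mathcal L_A$ and $\mathcal L_l=\mathcal L_{A_l}$. Tensor powers preserve the order of positive semidefinite matrices, so $\mathcal L_{aA}\le\mathcal L_l\le\mathcal L$. Also $\mathcal L_{aA}\ge a\mathcal L$, because $t\mapsto1-\prod_i(1-tu_i)$ is concave on $[0,1]$ when all $u_i\in[0,1]$.

Under (7), let $\hat v=v/|v|$ and take instead
$$\mathcal L=\mathbb E\big[|v|^2\mathcal L_{\hat v\hat v^\top}\big],\qquad \mathcal L_l=\mathbb E\big[\sigma_l|v|^2\mathcal L_{\hat v\hat v^\top}\big].$$
Since $\mathbb E|v|^2\le1$, we still have $\mathcal L\le I$, and $I-\mathcal L$ and $I-\mathcal L_l$ are Markov.

In both cases $\mathcal L$ and $\mathcal L_l$ act on linear functions as $A$ and $A_l$. The inequality $Q^{\otimes r}\le Q\otimes I\otimes\dots\otimes I$ shows that the spectral gap of $\mathcal L$ is $\lambda_{\min}(A)$.

Partition the space into $n$ cells $C_i$ of equal Gaussian measure, each a product of dyadic quantile intervals. Let $\Pi$ be the conditional expectation onto this partition. On functions that are constant on cells, $\Pi\mathcal L\Pi$ is the operator $L$ of the graph with
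$$\mu_i=1,\qquad \omega_{ij}=-n\langle\mathbf 1_{C_i},\mathcal L\mathbf 1_{C_j}\rangle_\gamma\ge0\quad(i\ne j).$$
Its row sums are $n\langle\mathbf 1_{C_i},\mathcal L\mathbf 1_{C_i}\rangle_\gamma\le n\operatorname{Var}(\mathbf 1_{C_i})<1$. Define $\omega^l$ in the same way from $\mathcal L_l$.

Compression preserves the form inequalities and does not decrease the spectral gap, so the graph is connected. Under (7), each $v$ contributes nonnegative weights, and therefore $a\omega\le\omega^l\le\omega$.

Take $X^0=\Pi f_{x^0}$. As the partition is refined, $\Pi\to I$ strongly. The compressed operators are uniformly bounded, so they converge strongly, as do their continuous functions and finite products of these. This gives the convergence of the energies. Testing with $\Pi f_x$, for a lowest eigenvector $x$ of $A$, gives the convergence of $\lambda_1$. ∎

Applying Lemma A.2 to the matrices of Lemma A.1 proves the inequality in Theorem 4.2. The function $\Phi_m$ is bounded exactly when $m<m_K$. The case $s=m$, together with (2), therefore gives the stability criterion. ∎

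### A.4 Proof of Theorem 4.3

Theorem 4.1 gives $1-m_K^{\rm edge}\le\theta$. For the lower bounds, Lemma A.2 reduces the task to finding matrix examples of the form (7). Put $\varepsilon=\frac{K-1}{K+1}$, so that $\varepsilon^2=4\theta/(1+\theta)^2$.

**(1) Gaussian rounding.** This step uses the $2/\pi$ rounding known from Nesterov (1998). Let $\varepsilon_1=2\varepsilon/\pi$ and $K_1=\frac{1+\varepsilon_1}{1-\varepsilon_1}$. Take the matrices of Lemma A.1 for (Agg) with contrast $K_1$, and write
$$A_l=(1+\varepsilon_1)^{-1}A^{1/2}(I+\varepsilon_1T_l)A^{1/2},\qquad\|T_l\|\le1.$$

Let $g=A^{1/2}x^{l-1}$, and let $Z$ be standard Gaussian. The vectors $\mathbb E[\chi(Z)ZZ^\top]g$ with $|\chi|\le1$ form a compact convex set. Its support function in the direction $u$ is $\mathbb E|(Z\cdot g)(Z\cdot u)|$. This is at least $\frac2\pi|g||u|$, because standard normals with correlation $\rho$ satisfy
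$$\mathbb E|Z_1Z_2|=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)\ge\tfrac2\pi.$$
Hence some $\chi_l$ produces the vector $\frac2\pi T_lg$. Replacing $A_l$ by
$$(1+\varepsilon_1)^{-1}A^{1/2}\,\mathbb E\big[(1+\varepsilon\chi_l(Z))ZZ^\top\big]A^{1/2}$$
leaves the orbit unchanged.

The new matrices satisfy (7) with $\sigma_l=\frac{1+\varepsilon\chi_l}{1+\varepsilon}$ and the reference matrix $\frac{1+\varepsilon}{1+\varepsilon_1}A$, whose trace is at most $1/2$. So no order $m\ge m_{K_1}$ is stable, and
$$1-m_K^{\rm edge}\ge\theta_{K_1}\ge\frac{\varepsilon_1^2}4=\frac{4\theta}{\pi^2(1+\theta)^2}.$$
This is at least $\theta/4$ when $\theta\le1/4$. For larger $\theta$, the bound $\theta/4$ follows from the bound $\theta^2$, which we prove next.

**(2) Lamination.** We use a finite-dimensional version of the laminates of homogenization theory (Milton, 2002). Let $K_0=1/(1-\varepsilon^2)$, for which $\theta_{K_0}=\theta^2$. Fix $0<\theta'<\theta^2$.

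*A transfer between two modes.* Take Lemma A.1 for (Heat) with contrast $K_0$. Write $A_l=A^{1/2}S_lA^{1/2}$ and $S_l=I-\varepsilon^2T_l^2$, with $0\le T_l\le I$. In the coordinates $g=A^{1/2}x$, the propagator is
$$U=e^{-AS_k}\cdots e^{-AS_1},\qquad\text{and}\qquad\|U\|^2\ge ck^{\theta^2}.$$
Some entry therefore has $U_{oi}^2\ge ck^{\theta^2}/\log^4(2k)$.

Put $\Lambda=A_{oo}/A_{ii}\le Ck$. Since $A^{-1/2}UA^{1/2}$ is a contraction, $U_{oi}^2\le\Lambda$. Fix $k$ so large that $\Lambda>1$ and $U_{oi}^2>\Lambda^{\theta'}$.

*Fast variables.* Add vectors $h_1,\dots,h_k$, initially zero. On the $l$-th unit time interval, solve
$$g'=-A(g+\varepsilon T_lh_l),\qquad h_l'=-M(h_l+\varepsilon T_lg),\qquad h_j'=-Mh_j\quad(j\ne l).\tag{8}$$
With $y=h_l+\varepsilon T_lg$, the first two equations become
$$g'=-AS_lg-\varepsilon AT_ly,\qquad y'=-My+\varepsilon T_lg'.$$
Gronwall's inequality bounds $g$ and $y$ uniformly in $M$. The second equation then shows that $\int|y|\,dt\to0$ as $M\to\infty$. Hence the final value of $g$ tends to $Ug(0)$.

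Fix $M$ so large that the squared $(o,i)$ entry of the propagator of (8) exceeds $\Lambda^{\theta'}$. There is $t_0>0$ such that, for every $t\le t_0$, the same holds for the explicit Euler scheme with $\lfloor1/t\rfloor$ steps of size $t$ on each interval.

*A chain of copies.* Take $R$ copies of this system. Give copy $r$ the diagonal matrix $(1+\varepsilon)t_0\Lambda^{r-R}(A\oplus MI)$. Identify coordinate $o$ of copy $r$ with coordinate $i$ of copy $r+1$; their diagonal entries agree. Call the resulting diagonal matrix $\mathbf A$. After decreasing $t_0$, its trace is at most $1$ for every $R$.

Write $\mathbf A^{1/2}x=(g,h)$, where $h$ collects the added blocks $h_\iota$, indexed by $\iota=(r,l)$. Regard $T_\iota=T_l$ as a map from that block into the $g$-coordinates of copy $r$. For independent uniform signs $\xi_\iota$, define the nonnegative quadratic form
$$Q_\xi=\Big|g+\sum_\iota\xi_\iota T_\iota h_\iota\Big|^2+\sum_\iota\big(|h_\iota|^2-|T_\iota h_\iota|^2\big).$$
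Then $\mathbb EQ_\xi=|g|^2+|h|^2=\langle x,\mathbf Ax\rangle$. Define the layer matrices by
$$\langle x,\mathbf A_\iota x\rangle=\mathbb E\Big[\frac{1+\varepsilon\xi_\iota}{1+\varepsilon}\,Q_\xi\Big]=\frac{|g|^2+|h|^2+2\varepsilon\,g\cdot T_\iota h_\iota}{1+\varepsilon}.$$
Each $Q_\xi$ is a finite sum of squares of linear forms in $x$, so (7) holds.

The map $I-\mathbf A_{(r,l)}$ performs one Euler step of (8), of size $t_0\Lambda^{r-R}$, on copy $r$. It acts diagonally on all other coordinates. Start from coordinate $i$ of the first copy and run the copies in order. When a copy starts, its only nonzero coordinate is $i$.

The squared $g$-amplitude in coordinate $o$ of the last copy is therefore at least $\Lambda^{R\theta'}$ times that of the input. Its eigenvalue is $\Lambda^R$ times that of the input. So the energy of order $m$ grows by a factor of at least $\Lambda^{R(\theta'+m-1)}$. Letting $R\to\infty$ shows that no order $m>1-\theta'$ is stable.

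Letting $\theta'\uparrow\theta^2$ gives $m_K^{\rm edge}\le1-\theta^2=(1+\theta)m_K\le2m_K$. ∎

### A.5 Proof of Theorem 5.1

As in a Riesz product, we modulate the gradient at successively finer scales.

**One stage.** Let $\ell\ge40$ divide $n$. A stage of period $\ell$ consists of $T=3\ell^2$ identical layers, in which the edge $\{x,x+1\}$ has weight
$$\sigma(x)=\frac{1-\varepsilon}{4(1+\varepsilon u(x))},\qquad u(x)=\cos\frac{2\pi x}\ell .$$
These weights have the required edgewise contrast and lie in $[1/12,1/4]$. The gradient $g(x)=X(x+1)-X(x)$ is mapped to $Ug$, where $U=(I+\partial^2\sigma)^T$ and $\partial^2$ is the second difference.

Let $e_\xi(x)=e^{i\xi x}$, $\xi\in(-\pi,\pi]$, be the characters of $\mathbb Z_n$. Write $U_{\zeta\xi}=\langle Ue_\xi,e_\zeta\rangle$ and $t=\ell|\xi|$. We claim that
$$|U_{\xi\xi}|^2\ge1-\tfrac32t^2,\qquad |U_{\xi+2\pi/\ell,\,\xi}|^2\ge\tfrac{\varepsilon^2}{32}-27t^2.\tag{9}$$

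The flux $\sigma g$ evolves by $I+\sigma\partial^2$. This is the transition matrix of a martingale walk $Z$ with steps in $\{0,\pm1\}$. Starting from $g=e_\xi$, the flux is thus always bounded by $1/4$. Each layer changes the coefficient of $e_\xi$ by at most $\xi^2/4$, which proves the first bound in (9).

The same representation gives
$$e^{-i\xi x}\,Ue_\xi(x)=\sigma(x)^{-1}\,\mathbb E_x\big[\sigma(Z_T)e^{i\xi(Z_T-x)}\big].$$
This differs from $U1(x)$ by at most $3|\xi|\sqrt T=\sqrt{27}\,t$. Since $U$ fixes $1+\varepsilon u$, we have $U1=1+\varepsilon u-\varepsilon Uu$.

The function $u$ is a gradient on the cycle of length $\ell$. There the layer is a fixed lazy walk with spectral gap at least $\frac13\sin^2(\pi/\ell)\ge\frac4{3\ell^2}$. Its own Dirichlet energy thus contracts by a factor of at most $e^{-4}$ during the stage. Hence $\|Uu\|^2\le3e^{-4}\|u\|^2<1/16$, and $|\langle U1,e_{2\pi/\ell}\rangle|\ge\varepsilon/4$. The inequality $|y+z|^2\ge|y|^2/2-|z|^2$ now gives the second bound in (9).

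**Iteration.** Define
$$w_\ell(\xi)=(1-16\ell^2\xi^2)_+,\qquad \mathcal W_\ell(g)=\sum_\xi w_\ell(\xi)\,|\langle g,e_\xi\rangle|^2\le\|g\|^2 .$$
If $t<1/4$, then $w_{\ell/40}(\xi)\ge1-t^2$ and $w_{\ell/40}(\xi+2\pi/\ell)\ge1/2$. By (9),
$$\sum_\zeta w_{\ell/40}(\zeta)|U_{\zeta\xi}|^2\ge1+\frac{\varepsilon^2}{64}-16t^2\ge\Big(1+\frac{\varepsilon^2}{64}\Big)w_\ell(\xi).$$
The inequality between the outer terms is trivial when $t\ge1/4$.

Translating the weights by $y\in\mathbb Z_n$ multiplies $U_{\zeta\xi}$ by $e^{i(\xi-\zeta)y}$. Averaging over $y$ removes all cross terms between different input frequencies. For every $g$, some translate $U'$ therefore satisfies
$$\mathcal W_{\ell/40}(U'g)\ge(1+\varepsilon^2/64)\,\mathcal W_\ell(g).$$

Apply such stages with $\ell=n/40,\ n/40^2,\dots,40$. They use $\sum3\ell^2\le n^2$ layers in total. The initial gradient has frequencies $\pm2\pi/n$, where $w_{n/40}\ge1/2$. Hence
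$$\frac{\mathcal E_1(X^k)}{\mathcal E_1(X^0)}\ge\frac12\Big(1+\frac{\varepsilon^2}{64}\Big)^{R-1}\ge\frac13\,n^{\varepsilon^2/240}.\qquad∎$$
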